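# Two Diagonal Equations Are Undecidable: Redundant Facts in Answer Set Programming with Diophantine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the theory of Diophantine constraints that Cabalar, Fandinno, Schaub and Wanko use to illustrate undecidability in Answer Set Programming with constraints. Its atoms are diagonal equations: each variable occurs in one power, with its own exponent, and distinct variables are never multiplied. We prove that integer solvability of two such equations is undecidable, even for a fixed number of variables and fixed exponents. Hence no algorithm decides whether two facts have a stable model, or whether one fact is redundant in the presence of another. We also show that, for some fixed $n$, it is NP-complete to decide whether there are $n$ integers with a given sum and a given sum of fourth powers. The case of a single unrestricted diagonal equation remains open.

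## 1 Introduction

Simplifying a logic program often comes down to deleting a rule that is made superfluous by another. In Answer Set Programming (ASP), such a step is justified by *strong equivalence* (Lifschitz et al. 2001), and for regular rules a syntactic test tells when it is allowed (Lin and Chen 2007). Cabalar et al. (2025) extend strong equivalence to programs with constraints, where the answer depends on an external theory. To show that this may lead to undecidability, they introduce a theory $\mathfrak{DE}$ over the integers with atoms

$$\texttt{\&sum}\{c_1\cdot x_1^{e_1},\dots,c_n\cdot x_n^{e_n}\}=0. \tag{1}$$

Their Theorem 6 states that satisfiability is undecidable already for a single fact, by appeal to the unsolvability of Hilbert's tenth problem (Matiyasevich 1993). That argument is valid for atoms containing arbitrary polynomials. However, (1) has no products of distinct variables. Such products can be eliminated at the price of further equations, but merging these equations into a sum of squares brings the products back.

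This paper asks whether undecidability survives for very small programs when (1) is taken literally. In particular, can we decide whether one fact is redundant in the presence of one other fact? As an example, consider the program

```
&sum{x, y, -2*w} = 0.
&sum{x^2, y^2, -2*w^2, -6} != 0.
```

The first fact says that $x=w+t$ and $y=w-t$ for some $t$. The second then says that $2t^2\neq 6$, so it is redundant. With $8$ in place of $6$ it is not. We show that no algorithm answers all questions of this kind, because Hilbert's tenth problem is unsolvable for *pairs* of equations of form (1).

Undecidability for *systems* of such equations is classical, since a product can be expressed by three squares (cf. Jeroslow 1973; Britton 1979). Starting from a universal equation (Jones 1982), this yields a fixed but large number of equations. Xiao (2024) has announced that diagonal quadratic forms suffice, and Bacik et al. (2026) use this to bound the number of variables. These encodings spend equations on every multiplication. In the other direction, the circle method gives local-global principles for pairs and systems of diagonal forms in many variables under nonsingularity assumptions (Brandes and Parsell 2017; Brüdern and Wooley 2021). We know of no earlier undecidability result for two diagonal equations.

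The main theorem appears in Section 5 and combines two reductions. Section 3 encodes an arbitrary Diophantine problem in the first four power sums of a list of integers. Section 4 encodes these power sums in two diagonal equations. Section 6 derives an NP-completeness result and discusses a single fact, for which we neither prove nor refute the statement of Cabalar et al. (2025).

## 2 Programs over Diagonal Equations

A *diagonal equation* has the form

$$c_1x_1^{e_1}+\dots+c_nx_n^{e_n}=c,$$

with pairwise distinct integer variables $x_i$, nonzero integers $c_i$, exponents $e_i\ge1$, and an integer $c$. It is an atom (1), with the constant written using exponent $0$. Requiring distinct variables is the most restrictive reading of (1), so our hardness results also hold if variables may be repeated. The complement $\widehat{\mathtt s}$ of an equation $\mathtt s$ is the corresponding disequation.

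We use the semantics of Cabalar et al. (2025) and take all theory atoms to be external. They translate each program into the logic of Here-and-There with constraints, $\mathrm{HT}_c$. Answer sets correspond to equilibrium models of the translation (their Theorem 4), and two programs are strongly equivalent iff their translations have the same $\mathrm{HT}_c$-models (their Theorem 5).

**Proposition 1.** *Let $P$ and $Q$ be sets of facts whose atoms belong to $\mathfrak{DE}$. Then $P$ has a stable model iff its atoms have a common integer solution. Moreover, $P$ and $Q$ are strongly equivalent iff they have the same integer solutions.*

*Proof.* Since all atoms are external, the fixed axioms of the translation give every integer variable the same integer value in both components of a model. The models are thus the interpretations that satisfy these axioms and whose integer part solves the facts. Those leaving all regular atoms undefined are in equilibrium. ∎

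We say that a fact $\mathtt s'$ is *redundant given* $\mathtt s$ if $\{\mathtt s,\mathtt s'\}$ and $\{\mathtt s\}$ are strongly equivalent. By Proposition 1, $\widehat{\mathtt s}_2$ is redundant given $\mathtt s_1$ iff the equations $\mathtt s_1$ and $\mathtt s_2$ have no common solution.

Both reductions split one equation into many by comparing digits, as in Kronecker substitution and Runge's method.

**Lemma 1.** *If $c_0,\dots,c_d,U$ are integers with $|c_j|<U$ and $\sum_j c_jU^j=0$, then all $c_j$ are zero.*

*Proof.* The first nonzero $c_j$ would be divisible by $U$. ∎

## 3 Diophantine Problems as Power Sums

We start from a variant of Skolem's normal form.

**Definition 1 (Basic system).** A *basic system* has unknowns $\xi_1,\dots,\xi_q$ and a tuple $a$ of parameters, all ranging over $\mathbb N$. It consists of finitely many equations

$$\xi_i=c,\qquad \xi_i+\xi_j=\xi_k,\qquad \xi_i\xi_j=\xi_k,$$

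where $c$ is $1$ or a parameter. It contains $\xi_1=1$. With each equation $\xi_i\xi_j=\xi_k$, it also contains $\xi_i+\xi_j=\xi_l$ and $\xi_1+\xi_k=\xi_{l'}$ for some $l,l'$.

Any polynomial equation over $\mathbb N$ becomes a basic system once we name its subterms and the required extra sums. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), every recursively enumerable set is therefore the set of parameter values for which some basic system is solvable.

**Theorem 1.** *For every basic system there are an integer $n>32$ and polynomials $s_1,\dots,s_4\in\mathbb Z[a,W]$ with the following property. For all natural values of $a$ and $W$, the system has a solution with all $\xi_i\le W$ iff there are integers $x_1,\dots,x_n$ with*

$$x_1^j+\dots+x_n^j=s_j\qquad(j=1,2,3,4). \tag{2}$$

System (2) is the Hilbert–Kamke system of degree four. Four power sums determine $\sum_i x_i^2(x_i-U)^2$, and if this quantity is small, every $x_i$ is close to $0$ or to $U$. Repeating the argument at decreasing scales attaches a string of bits to each $x_i$. We use these bits to select the equations in which the remainder of $x_i$ takes part. The proof is in Appendix A.

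Confining a measure through a nonnegative polynomial is a standard device for moment problems. Onnis and Infusino (2026) use it to prove that the truncated moment problem on $\mathbb Z^d$ is undecidable for $d\ge13$. In (2), the dimension is one and the measure consists of exactly $n$ unit masses.

## 4 Power Sums as Pairs of Diagonal Equations

When $W$ is treated as a variable, the equations in (2) are not diagonal, because their right-hand sides contain many powers of $W$. The next result removes these polynomials and halves the number of equations.

**Theorem 2.** *Given $n,\theta\ge1$ and $s_1,\dots,s_4\in\mathbb Z[W]$ of degree at most $\theta$, one can compute an integer $K\ge1$ and two diagonal equations in the same variables such that the following are equivalent:*

1. *the two equations have a common integer solution;*
2. *system (2) has an integer solution for some $W=Kw^2$ with $w$ odd.*

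*The number of variables and the exponents depend only on $n$ and $\theta$. At least $n$ variables have exponent $2$ in the first equation and exponent $4$ in the second.*

The idea is to obtain polynomials from rounding. If we subtract $W^L$ times the first equation from the second, each variable $\zeta$ on the left contributes a positive multiple of $\zeta^e/e-W^L\zeta^d/d$. We arrange that the total must be close to its minimum. Most variables are then forced, up to sign, to the admissible value nearest to their optimum, which has the form $W^r+\delta$. Expanding powers of $W^r+\delta$ supplies the missing powers of $W$, and we choose the coefficients so that all unwanted powers cancel.

This requires a nonzero rounding error, so we must also force $W$ to be odd. For illustration, consider the pair

$$4x^2+4y^2+24z=8u^2-4,\qquad 16x^4+16y^4+96z^2=8u^4+8 .$$

It has no solution for even $u$. For odd $u$, it is solved by $2x=u+1$, $2y=u-1$ and $4z=u^2-1$. Our equations are a $2$-adically small perturbation of this pair. The proof is in Appendix B.

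## 5 Undecidability for Two Facts

We can now answer the question from the introduction.

**Theorem 3 (Main Result).** *For every recursively enumerable set $S\subseteq\mathbb N$ there are a number $m$, positive exponents $d_1,\dots,d_m,e_1,\dots,e_m$, and an algorithm computing from $a\in\mathbb N$ integers $b_0,\dots,b_m,c_0,\dots,c_m$, such that $a\in S$ iff*

$$b_1x_1^{d_1}+\dots+b_mx_m^{d_m}=b_0,\qquad c_1x_1^{e_1}+\dots+c_mx_m^{e_m}=c_0$$

*have a common integer solution.*

*Proof.* Apply Theorem 1 to a basic system defining $S$, and let $\theta\ge1$ bound the degrees in $W$ of the resulting polynomials. Given $a$, apply Theorem 2 to $s_1(a,W),\dots,s_4(a,W)$. The two equations are solvable iff the basic system has a solution bounded by $Kw^2$ for some odd $w$, that is, iff $a\in S$. Neither $n$ nor $\theta$ depends on $a$. ∎

Taking the halting set for $S$ and using Proposition 1, we obtain the following.

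**Corollary 1.** *Over $\mathfrak{DE}$, it is $\Sigma^0_1$-complete to decide whether a program of two facts has a stable model. It is $\Pi^0_1$-complete to decide whether one fact is redundant given another, and hence whether a program of two facts is strongly equivalent to a single fact. Both statements hold for a suitable fixed choice of variables and exponents.*

## 6 Complexity

If a fact bounds its own variables, the problems in Corollary 1 become decidable. They remain hard even when only two constants vary.

**Theorem 4.** *There is a fixed $n$ for which it is NP-complete to decide, given integers $A$ and $B$ in binary, whether*

$$x_1+\dots+x_n=A,\qquad x_1^4+\dots+x_n^4=B$$

*have a common integer solution. The corresponding redundancy problem is coNP-complete.*

*Proof.* Membership in NP follows from $x_i^4\le B$. Manders and Adleman (1978) proved that it is NP-complete to decide whether $a_1x^2+a_2y=a_3$ is solvable in $\mathbb N$, for positive $a_i$ given in binary. Name the subterms of this equation to get a basic system. All its solutions are bounded by $W=2(a_1+a_2+a_3+1)$. Theorem 1 gives a fixed $n$ and values $s_1,\dots,s_4$, computable in polynomial time, such that the equation is solvable iff (2) is. Put

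$$s_0=n,\quad H=\sum_{j=0}^4|s_j|,\quad U=(8H)^5,\quad A=nU+s_1,\quad B=\sum_{j=0}^4\binom4jU^{4-j}s_j .$$

Adding $U$ to each entry of a solution of (2) solves the pair. Conversely, given a solution of the pair, let $t_i=x_i-U$. Then $\sum t_i=s_1$, and therefore

$$\sum_i t_i^2\,(6U^2+4Ut_i+t_i^2)=6U^2s_2+4Us_3+s_4\le 11HU^2 .$$

The bracket equals $2U^2+(2U+t_i)^2$, so $t_i^2\le6H$. Lemma 1 now applies to the displayed equality and gives $\sum t_i^j=s_j$ for $j=2,3,4$. ∎

NP-hardness is known for prescribed power sums of numbers selected from a list given in the input (Gandikota et al. 2016). Theorem 4 involves no list, and its number of summands is constant.

We turn to a single fact. A decision procedure for this case would tell which integers are sums of three cubes, which is an open problem. Two is nevertheless the exact threshold for a class of atoms that contains ours. Call a diagonal equation *long* if some exponent $k\ge2$ occurs in it more than $2^{k+1}$ times. Since $n>32$ in Theorem 1, both equations constructed for Theorem 3 are long. The following is a routine consequence of the circle method.

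**Proposition 2.** *Integer solvability of a single long diagonal equation is decidable.*

*Proof.* We use this classical result (Davenport 2005, Chapters 4, 5 and 7). Let $s=2^k+1$ and let $c_1,\dots,c_s$ be fixed positive integers. As $N\to\infty$, the equation $\sum_{i\le s}c_ix_i^k=N$ has $(C\prod_p\chi_p(N)+o(1))N^{s/k-1}$ positive solutions. Here $C>0$, and $\chi_p(N)$ is the limit of $p^{-l(s-1)}$ times the number of solutions modulo $p^l$. Moreover, there is $p_0$ with $\prod_{p>p_0}\chi_p(N)\ge1/2$ for all $N$.

Consider a long equation $\sum c_ix_i^{e_i}=c$. If $c=0$, it is solvable. If all exponents are even and all $c_i$ have the same sign, a finite search suffices. In the remaining case we show that solvability modulo every integer implies solvability. We may then search for a solution and for an obstructing modulus in parallel.

After reordering and possibly negating the equation, the first $s$ summands have exponent $k$ and positive coefficients, and some further summand is unbounded below. For each $p\le p_0$, take a solution in $\mathbb Z_p$. It is nonsingular because $c\ne0$, so we may perturb it to have $x_1\neq0$. Let $N_p$ be the value of its first $s$ summands. By Hensel's lemma, $\chi_p$ has a positive lower bound on a $p$-adic neighborhood of $N_p$. By the Chinese remainder theorem, we can choose integers $x_i$ for $i>s$ such that $N=c-\sum_{i>s}c_ix_i^{e_i}$ lies in all these neighborhoods and is arbitrarily large. The asymptotic formula then provides $x_1,\dots,x_s$. ∎

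## 7 Conclusion

Two diagonal equations can express membership in any recursively enumerable set. Thus, over $\mathfrak{DE}$, even deleting one fact in the presence of another cannot be fully automated. The exponents and the number of variables in our construction are very large, and we have not tried to reduce them. Two questions remain open: the case of one diagonal equation that is not long, and the case of two equations in each of which all variables have the same exponent.

## Appendix A. Proof of Theorem 1

We first pass to linear equations between squares. The idea of recovering products from nearby squares is Büchi's. Since $W$ is available as a parameter, we do not need his conjecture.

**Lemma 2.** *For every basic system there are sets $A_1,\dots,A_g$ with union $\{1,\dots,N\}$ and polynomials $R_1,\dots,R_g\in\mathbb Z[a,W]$ with the following property. For natural $a$ and $W$, the system has a solution bounded by $W$ iff there are integers $t_1,\dots,t_N$ with*

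$$\sum_{i\in A_l}t_i^2=R_l\qquad(1\le l\le g). \tag{3}$$

*Proof.* Let $V=2W^2+1$. For each unknown $\xi_i$, take a variable $t_i$ and require $V^2\le t_i^2\le(V+W)^2$. This says that $|t_i|=V+\xi_i$ with $0\le\xi_i\le W$. The equation $\xi_i=c$ becomes $t_i^2=(V+c)^2$. Put

$$Q_{ijk}=t_k^2-t_i^2-t_j^2+V^2=2V(\xi_k-\xi_i-\xi_j)+\xi_k^2-\xi_i^2-\xi_j^2 .$$

If $\xi_k=\xi_i+\xi_j$, then $Q_{ijk}=2\xi_i\xi_j$ lies in $[0,2W^2]$. Otherwise $Q_{ijk}\ge 2V-2W^2>2W^2$ or $Q_{ijk}\le W^2-2V<0$. So a sum is expressed by $0\le Q_{ijk}\le2W^2$. A product $\xi_i\xi_j=\xi_k$ is then expressed by $Q_{ijl}=Q_{1kl'}$, with $l,l'$ as in Definition 1.

All these conditions can be written as inequalities $\sum\pm t_i^2\le R$, with repeated summands allowed and $R\in\mathbb Z[a,W]$. Call a sum of four fresh squares a *block*. By Lagrange's theorem, a block ranges over $\mathbb N$. Let $Z=(V+W)^2$. For each occurrence of $\pm t_i^2$, take blocks $\beta,\beta'$ with the equations $t_i^2+\beta=Z$ and $\beta+\beta'=Z$. Replace the occurrence by $\beta'$ if its sign is positive and by $\beta-Z$ otherwise. Finally, turn each inequality into an equation with one more block. The result has form (3). ∎

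A *point* over a finite set $\mathcal V$ is a pair $(E,y)$ with $E\subseteq\mathcal V$ and $y\in\mathbb Z$. It *contains* $J$ if $J\subseteq E$. A *table* assigns a value $\mu(J,j)$ to every $J\subseteq\mathcal V$ and $j\in\mathbb N$ with $|J|+j\le4$. A finite multiset of points *realizes* the table if each $\mu(J,j)$ is the sum of $y^j$ over its points containing $J$, where $y^0=1$.

**Lemma 3.** *For every system (3) there is a table with entries in $\mathbb Z[a,W]$, and with $\mu(\emptyset,0)$ a constant greater than $32$, that is realizable at $(a,W)$ iff (3) is solvable at $(a,W)$.*

*Proof.* We use an identity of the kind introduced by Liouville and Hilbert for Waring's problem. Let $\Xi$ be the multiset $\{-1,0,0,0,0,1\}$. The averages of the first four powers over $\Xi$ are $0,\frac13,0,\frac13$. Hence, for $z\in\mathbb Z^5$ with $\sum z_i^2=B$, expansion gives

$$\sum_{\eta\in\Xi^5}\langle\eta,z\rangle^j=6^5\cdot\Big(1,\;0,\;\frac B3,\;0,\;\frac{B^2}3\Big)\quad\text{for } j=0,1,2,3,4. \tag{4}$$

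Let $\mathcal V$ be the disjoint union of two-element sets $K_1,\dots,K_g$ and three-element sets $T_1,\dots,T_N$. Put $E_i=T_i\cup\bigcup_{l:\,i\in A_l}K_l$. From a solution of (3), we build a multiset of points whose table does not depend on the solution.

Start with the $2N$ points $(E_i,\pm t_i)$ and with $B=\sum_lR_l$, so that all points satisfy $y^2\le B$. Process the sets $J$ with $|J|\le2$ other than $K_1,\dots,K_g$, in order of nonincreasing size. At $J$, do the following for each point $(E,y)$ that contains $J$ and was present before this step:

- choose $z\in\mathbb Z^5$ with $z_1=y$ and $\sum z_i^2=B$;
- add the points $(J,\langle\eta,z\rangle)$ for all $\eta\in\Xi^5$ except one copy of $(1,0,0,0,0)$.

Then replace $B$ by $5B$. By the Cauchy–Schwarz inequality, the bound $y^2\le B$ is maintained.

After the step at $J$, the entries $\mu(J,j)$ equal the values (4) multiplied by the number of old points containing $J$. This number depends only on $A_1,\dots,A_g$. No point added later contains $J$. If $|J|\ge3$ or $J=K_l$, only initial points contain $J$, so

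$$\mu(J,0)=2\,|\{i: J\subseteq E_i\}|,\qquad\mu(J,1)=0,\qquad\mu(K_l,2)=2R_l .$$

These formulas define a table of polynomials, whether or not (3) is solvable, and $\mu(\emptyset,0)\ge6^5$ is constant. Every solution of (3) yields a realization.

Conversely, take any realization. Since $\mu(T_i,0)=2$, exactly two points contain $T_i$. For $k\in\mathcal V\setminus T_i$, the entry $\mu(T_i\cup\{k\},0)$ is $2$ if $k\in E_i$ and $0$ otherwise. So both points have set $E_i$. Since $\mu(T_i,1)=0$, their values are $\pm t_i$ for some integer $t_i$. The sets $E_i$ are distinct and $\mu(K_l,0)=2|A_l|$, so the points containing $K_l$ are exactly $(E_i,\pm t_i)$ for $i\in A_l$. Now $\mu(K_l,2)=2R_l$ gives (3). ∎

Fix an integer table over $\mathcal V=\{1,\dots,m\}$ with $n=\mu(\emptyset,0)\ge1$, and let $H$ be an integer bounding its entries in absolute value. Define a linear functional $\Lambda$ on polynomials of degree at most $4$ in $e_1,\dots,e_m,y$ by

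$$\Lambda(e_1^{i_1}\cdots e_m^{i_m}y^j)=\mu(\{k: i_k>0\},j).$$

Then $\Lambda$ vanishes on multiples of $e_k^2-e_k$. Also $|\Lambda(f)|\le H\|f\|$, where $\|f\|$ is the sum of the absolute values of the coefficients of $f$. Starting from $r_m=y$, define for $k=m,\dots,1$

$$\rho_k=\|r_k\|,\qquad U_k=(8H\rho_k)^5,\qquad r_{k-1}=U_ke_k+r_k .$$

**Lemma 4.** *The table is realizable iff (2) has an integer solution for $s_j=\Lambda(r_0^j)$.*

*Proof.* A realization by points $(E_i,y_i)$ gives the solution $x_i=y_i+\sum_{k\in E_i}U_k$.

For the converse, we show by induction on $k$ that there are bits $\varepsilon_{i1},\dots,\varepsilon_{ik}\in\{0,1\}$ and integers $y_i$ with

$$\sum_{i=1}^n f(\varepsilon_{i1},\dots,\varepsilon_{ik},y_i)=\Lambda\big(f(e_1,\dots,e_k,r_k)\big)\quad\text{whenever }\deg f\le4. \tag{5}$$

The case $k=0$ is (2), and the case $k=m$ provides a realization.

Assume (5) for $k-1$, and write $U,e,r,\rho$ for $U_k,e_k,r_k,\rho_k$. Modulo $e^2-e$, we have $r_{k-1}(r_{k-1}-U)=U(2e-1)r+r^2$. Therefore

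$$\sum_i y_i^2(y_i-U)^2=\Lambda\big((U(2e-1)r+r^2)^2\big)\le H(3U\rho+\rho^2)^2\le16HU^2\rho^2 .$$

One of $|y_i|$ and $|y_i-U|$ is at least $U/2$, so the other is at most $8H\rho$. Write $y_i=\varepsilon_{ik}U+y_i'$ with $|y_i'|\le8H\rho$.

Let $G$ be a monomial in $e_1,\dots,e_{k-1}$ and let $d\le4-\deg G$. The induction hypothesis for $f=Gy^d$ reads $\sum_j\binom djD_jU^{d-j}=0$, where

$$D_j=\sum_iG(\varepsilon_{i1},\dots,\varepsilon_{i,k-1})\,\varepsilon_{ik}^{\,d-j}\,(y_i')^j-\Lambda(Ge^{d-j}r^j).$$

Since $n\le H$, we have $\binom dj|D_j|\le6\big(H(8H\rho)^4+H\rho^4\big)<U$. By Lemma 1, all $D_j$ vanish. This is (5) for $k$ and every monomial $f$, with $y_i'$ in place of $y_i$. ∎

*Proof of Theorem 1.* Apply Lemmas 2 and 3, and then Lemma 4 with $H=1+\sum\mu(J,j)^2$. This $H$ belongs to $\mathbb Z[a,W]$. Since $\rho_k=1+U_{k+1}+\dots+U_m$, so do all $\rho_k$, $U_k$ and $s_j$. ∎

## Appendix B. Proof of Theorem 2

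Let $\kappa=20\theta$ and let $L$ be the least power of two with $L\ge32\kappa$. Put $s_0=n$ and

$$U=W^{5\theta},\qquad u=W^{L/2},\qquad v=W^{L/4},\qquad \sigma_j=\sum_{l\le j}\binom jlU^{j-l}s_l\quad(1\le j\le4).$$

Each $\sigma_j$ has degree at most $\kappa$ in $W$.

A *term* has a rational *weight* $\omega>0$, *exponents* $(d,e)$, a rational *step* $h>0$, and an unknown $\zeta$ ranging over $h\mathbb Z$. We construct a finite list of terms and consider the equations

$$\sum\omega\,\frac{\zeta^d}d=C'W^L+c_1,\qquad \sum\omega\,\frac{\zeta^e}e=\frac{C'}2W^{2L}+c_2, \tag{6}$$

where the sums range over the list and $C'>0$. They become diagonal equations when we write each $\zeta$ as $h$ times an integer variable, substitute $W=Kw^2$, and clear denominators.

The list starts with $n$ *main* terms of weight $1$, exponents $(2,4)$ and step $1$. If $x_1,\dots,x_n$ solve (2), the values $\zeta=u+U+x_i$ contribute

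$$\tfrac12(nu^2+2u\sigma_1+\sigma_2)\quad\text{and}\quad\tfrac14(nu^4+4u^3\sigma_1+6u^2\sigma_2+4u\sigma_3+\sigma_4) \tag{7}$$

to the two left-hand sides. Every further term has an *intended value* $\zeta^*\in\mathbb Q[W]$, which lies in $h\mathbb Z$ whenever $W\equiv1\pmod4$. At each stage, $\Phi_1,\Phi_2\in\mathbb Q[W]$ denote the polynomials (7) plus the contributions of the further terms at their intended values. Our first goal is to make $\Phi_1$ and $\Phi_2$ equal to the right-hand sides of (6).

### B.1 Choosing the terms

For $0\le l\le L$, let $\delta_l=(-1)^{l+1}/(2l+1)$. The *moments* of weights $\omega_0,\dots,\omega_L$ are $m_i=\sum_l\omega_l\delta_l^i$.

**Lemma 5.** *Any rational values of $m_1,m_3,\dots,m_{2L-1}$ are attained by computable positive rational weights.*

*Proof.* The $\delta_l^2$ are distinct and nonzero, so a Vandermonde system gives rational weights of arbitrary signs. Now consider

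$$\nu_l=-\Big(\delta_l\prod_{j\ne l}(\delta_l^2-\delta_j^2)\Big)^{-1}.$$

The product has sign $(-1)^l$, so $\nu_l>0$. By Lagrange interpolation, $\sum_l\nu_l\delta_l^{2i+1}=0$ for $0\le i<L$. Add a large multiple of $\nu$. ∎

We use two kinds of *rigid* terms.

- The *family* $F(r,d)$ consists of $L+1$ terms with exponents $(d,d+L/r)$, intended values $W^r+\delta_l$ and steps $4|\delta_l|$. As $-1/\delta_l\equiv1\pmod 4$, these values are multiples of their steps when $W\equiv1\pmod4$.
- A *copy of level $k$* has exponents $(k,k+L)$, intended value $W$ and step $1$.

**Lemma 6.** *Add to the main terms*

- *the family $F(r,L/r)$ and a copy of level $L-2r$, for $r=1,2,4,\dots,L/4$;*
- *the family $F(r,L/r-2)$, for $r=1,2,4,\dots,L/8$;*
- *a copy of level $L/4$.*

*One can compute positive weights for these terms such that, for some rationals $C,c,b_1,b_2$ and $p\ne0$,*

$$\begin{aligned}\Phi_1&=Cu^2+cu+pv+\text{const},\\ \Phi_2&=\tfrac C2u^4+cu^3+b_2u^2+b_1u+p(v^5-v)+\text{const}.\end{aligned} \tag{8}$$

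*Proof.* Call a pair of polynomials *$r$-balanced* if both lie in $\mathbb Q[W^r]$ and, for some $C$ and $c$, they have the form

$$CW^L+cW^{L-r}+\text{lower terms},\qquad \tfrac C2W^{2L}+cW^{2L-r}+\text{lower terms}.$$

The pair (7) is $1$-balanced, with $C=n/2$ and $c=0$.

Suppose that $(\Phi_1,\Phi_2)$ is $r$-balanced with $r\le L/8$. We make it $2r$-balanced. Write $X=W^r$ and $\ell=L/r$. Add $F(r,\ell)$ with moments $m_i$ and $F(r,\ell-2)$ with moments $m_i'$. Their contribution to the coefficient of $X^{k-i}$ is

$$\frac1k\binom ki m_i+\frac1{k-2}\binom{k-2}{i-2}m'_{i-2}, \tag{9}$$

where $k=\ell$ for $\Phi_1$ and $k=2\ell$ for $\Phi_2$, and the second summand is absent for $i<2$. For $i=0$, this preserves the ratio of the leading coefficients. By Lemma 5, we can cancel all odd powers of $X$ as follows.

- For $i=1$, take $m_1=-c$.
- For odd $i$ with $3\le i<\ell$, we have two linear equations in $m_i$ and $m'_{i-2}$. The ratio of the two coefficients in (9) is $i(i-1)/((k-1)(k-2))$. It differs for $k=\ell$ and $k=2\ell$, so the equations have a solution.
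- For odd $i$ with $\ell<i<2\ell$, only $\Phi_2$ is affected. Take $m'_{i-2}=0$ and solve for $m_i$.

Both polynomials now lie in $\mathbb Q[W^{2r}]$. It remains to cancel the *defect*, namely the coefficient of $W^{2L-2r}$ in $\Phi_2$ minus that of $W^{L-2r}$ in $\Phi_1$. Adding a positive multiple of $\nu$ to the weights of $F(r,\ell)$ leaves the odd powers alone. By (9), it raises the defect by $\ell/2$ times the increase in $m_2$. So we can make the defect positive. The copy of level $L-2r$ lowers it by its weight times $\frac1{L-2r}-\frac1{2L-2r}$, and we choose this weight to make the defect zero.

By induction we reach an $L/4$-balanced pair. Add the copy of level $L/4$, and let $\alpha$ be the coefficient of $v$ in $\Phi_1$ and $\beta$ that of $v^5$ in $\Phi_2$. The quantity $7\alpha-\beta$ strictly increases with the weight of this copy, so we can make it nonzero. Next add $F(L/4,4)$. The parts of its contributions that are odd in $v$ are

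$$m_1v^3+m_3v\qquad\text{and}\qquad m_1v^7+7m_3v^5+7m_5v^3+m_7v .$$

Take $m_1=-c$ and $m_3=(\alpha-\beta)/6$. The coefficients of $v$ in $\Phi_1$ and of $v^5$ in $\Phi_2$ both become $p=(7\alpha-\beta)/6\neq0$. Choose $m_5$ and $m_7$ so that the odd part of $\Phi_2$ is $p(v^5-v)$. Finally, cancel the defect as before, using the copy of level $L/2$. This gives (8), with new values of $C$ and $c$. ∎

Five more terms complete the list. The *linear* term has weight $\gamma$, exponents $(1,2)$, unknown $\zeta_0$ and intended value

$$\zeta_0^*=u^2-\frac p\gamma\,v-1 .$$

Up to constants, it contributes

$$\gamma u^2-pv\qquad\text{and}\qquad\frac\gamma2u^4-\gamma u^2+\frac{p^2}{2\gamma}u-p(v^5-v).$$

The four *loose* terms are indexed by $\delta\in\{\pm1,\pm2\}$. They have weights $\omega_\delta$, exponents $(2,4)$ and intended values $u+\delta$. Their step is $2$ for $\delta=\pm1$ and $1$ for $\delta=\pm2$. From now on, let $m_i=\sum_\delta\omega_\delta\delta^i$. Up to constants, these terms contribute

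$$\frac{m_0}2u^2+m_1u\qquad\text{and}\qquad\frac{m_0}4u^4+m_1u^3+\frac32m_2u^2+m_3u .$$

We require

$$m_1=-c,\qquad m_2=\tfrac23(\gamma-b_2),\qquad m_3=-b_1-\frac{p^2}{2\gamma}. \tag{10}$$

With $C'=C+\gamma+m_0/2$, equations (8) and (10) give the polynomial identities

$$\Phi_1=C'W^L+c_1,\qquad\Phi_2=\tfrac{C'}2W^{2L}+c_2 \tag{11}$$

for certain rationals $c_1,c_2$. These are the constants we use in (6).

It remains to fix $\gamma$ and the $\omega_\delta$. Once $\omega_{-2}$ is chosen, (10) determines the other three weights through

$$\begin{aligned}6(\omega_2-\omega_{-2})&=m_3-m_1,\\ \omega_1-\omega_{-1}&=m_1-2(\omega_2-\omega_{-2}),\\ \omega_1+\omega_{-1}&=m_2-4(\omega_2+\omega_{-2}).\end{aligned}$$

The difference $\omega_2-\omega_{-2}$ is bounded for $\gamma\ge1$. Fix $\omega_{-2}$ so large that, for all $\gamma\ge1$,

$$\omega_{\pm2}>n\qquad\text{and}\qquad 9\,\omega_{\pm2}>4(\omega_2+\omega_{-2}). \tag{12}$$

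Each of $\omega_{\pm2}$, $\omega_{\pm1}-\gamma/3$ and $C'-4\gamma/3$ now has the form $b+b'/\gamma$, with rationals $b,b'$ independent of $\gamma$.

Take $\gamma=(3/2)^N$. As $N$ grows, $1/\gamma$ tends to zero both in $\mathbb R$ and $2$-adically. So a search finds an $N$ with $C'>0$ and

$$\omega_{\pm1}>\omega_2+\omega_{-2}, \tag{13}$$

and such that the following congruences hold modulo $16$ in the ring of rationals with odd denominator:

$$\frac p\gamma\equiv0,\qquad\frac{3\omega_{\pm1}}\gamma\equiv1,\qquad\frac{6C'}\gamma\equiv8,\qquad\frac{12\,\omega h^e}{e\gamma}\equiv0 . \tag{14}$$

The last congruence is required for all main and rigid terms and for the loose terms with $\delta=\pm2$. Give the linear term the step $4/D$, where $D$ is the odd denominator of $p/\gamma$. Then $\zeta_0^*$ is a multiple of this step for odd $W$. This completes the definition of (6), which does not depend on $K$.

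### B.2 The solutions

**Lemma 7.** *If (6) has a solution for an integer $W$, then $W$ is odd.*

*Proof.* Multiply the second equation by $12/\gamma$. The linear term becomes $6\zeta_0^2\equiv0\pmod{16}$. The loose terms with $\delta=\pm1$ vanish modulo $16$ because their unknowns are even. All other terms vanish by (14). Hence $8W^{2L}+12c_2/\gamma\equiv0\pmod{16}$.

The same computation applies to identity (11) at $W=1$, since there the intended values are multiples of their steps and the second bracket in (7) is an integer. It gives $8+12c_2/\gamma\equiv0\pmod{16}$. So $W^{2L}$ is odd. ∎

In the next two lemmas, $W\equiv1\pmod4$. All constants implied by $O(\cdot)$, and all thresholds implied by "large $W$", are computable from the data fixed above, as they come from comparing explicit polynomials. We apply Lemma 1 to rational coefficients by clearing a denominator that does not depend on $W$.

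Write $\sum'$ for a sum over the main and loose terms. For each such term, let $t=|\zeta|-u$, which is an integer. Put $M_j=\sigma_j+m_j$.

**Lemma 8.** *For large $W$, every solution of (6) satisfies $\sum'\omega t^j=M_j$ for $j=1,2,3,4$.*

*Proof.* Consider a rigid term. Its intended value is $X+\delta$ with $X=W^r$ and $|\delta|\le h/4$, where $r=1$ and $\delta=0$ for copies. Its exponents are even and satisfy $X^{e-d}=W^L$. From the list in Lemma 6, we have $r(d-2)\ge L/4-2>\kappa$.

The function $\psi(\zeta)=\zeta^e/e-W^L\zeta^d/d$ is even, decreasing on $[0,X]$, and increasing on $[X,\infty)$. For bounded $z$,

$$\psi(X+z)-\psi(X)=\tfrac{e-d}2\,z^2X^{e-2}+O(X^{e-3}).$$

If $\zeta\in h\mathbb Z$ and $|\zeta|\ne\zeta^*$, then $|\zeta|$ is at distance at least $3h/4$ from $X$. For large $W$, it follows that

$$\psi(\zeta)-\psi(\zeta^*)\ge\tfrac{e-d}8\,h^2X^{e-2}\ge\tfrac{e-d}8\,h^2W^{L+\kappa+1}. \tag{15}$$

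Now subtract $W^L=u^2$ times the first equation of (6) from the second, and replace the right-hand sides by $\Phi_1$ and $\Phi_2$ using (11). Completing squares gives

$$\begin{aligned}&\sum_{\text{rigid}}\omega\big(\psi(\zeta)-\psi(\zeta^*)\big)+\frac\gamma2(\zeta_0-u^2)^2+{\sum}'\frac\omega4(\zeta^2-u^2)^2\\&\qquad=\frac\gamma2(\zeta_0^*-u^2)^2+u^2M_2+uM_3+\frac{M_4}4 .\end{aligned}$$

Every summand on the left is nonnegative, and the right side is $O(W^{L+\kappa})$. By (15), all rigid terms have $|\zeta|=\zeta^*$, so they make their intended contributions. Since $|\zeta^2-u^2|\ge u|t|$, all main and loose terms have $t=O(W^{\kappa/2})$.

Let $D_j=\sum'\omega t^j-M_j$, so that $D_j=O(W^{2\kappa})$. The contributions of the main and loose terms exceed the intended ones by

$$\Delta_1=uD_1+\tfrac12D_2,\qquad\Delta_2=u^3D_1+\tfrac32u^2D_2+uD_3+\tfrac14D_4 .$$

Equations (6) therefore say that $\gamma(\zeta_0-\zeta_0^*)+\Delta_1=0$ and $\frac\gamma2\big(\zeta_0^2-(\zeta_0^*)^2\big)+\Delta_2=0$. Eliminating $\zeta_0$ yields

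$$\Delta_2-\Big(u^2-\frac p\gamma v-1\Big)\Delta_1+\frac{\Delta_1^2}{2\gamma}=0 .$$

With $u=v^2$, the left side is a polynomial in $v$ whose coefficients are $O(W^{4\kappa})$, while $v\ge W^{8\kappa}$. By Lemma 1, all its coefficients vanish. Those of $v^3$ and $v$ are $pD_1/\gamma$ and $pD_2/(2\gamma)$, so $D_1=D_2=0$. The polynomial then reduces to $v^2D_3+D_4/4$, so $D_3=D_4=0$ as well. ∎

It remains to separate the main terms from the loose ones.

**Lemma 9.** *For large $W$, if (6) has a solution, then so does (2).*

*Proof.* By Lemma 8,

$$\begin{aligned}{\sum}'\omega\,t^2(t-U)^2&=M_4-2UM_3+U^2M_2\\&=U^2s_2+2Us_3+s_4+\sum_\delta\omega_\delta\,\delta^2(\delta-U)^2=O(U^2W^\theta).\end{aligned}$$

As in Lemma 4, each $t$ has the form $\varepsilon U+x$ with $\varepsilon\in\{0,1\}$ and an integer $x=O(W^\theta)$. The equations of Lemma 8 become

$$\sum_{l<j}\binom jlU^{j-l}\Big({\sum}'\omega\,\varepsilon x^l-s_l\Big)+\Big({\sum}'\omega\,x^j-s_j-m_j\Big)=0\qquad(1\le j\le4).$$

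The brackets are $O(W^{4\theta})$ and $U=W^{5\theta}$, so they all vanish by Lemma 1.

In particular, $\sum'\omega\varepsilon=n$. By (12) and (13), every loose weight exceeds $n$. Hence $\varepsilon=0$ for the loose terms and $\varepsilon=1$ for all $n$ main terms. The remainders $x_1,\dots,x_n$ of the main terms therefore satisfy (2) for $j\le3$. Writing $y_\delta$ for the remainders of the loose terms, we also obtain

$$\sum_\delta\omega_\delta y_\delta^2=\sum_\delta\omega_\delta\delta^2,\qquad\sum_ix_i^4+\sum_\delta\omega_\delta y_\delta^4=s_4+\sum_\delta\omega_\delta\delta^4. \tag{16}$$

The numbers $y_{\pm1}$ are odd, because their unknowns are even and $u$ is odd. If one of them had square at least $9$, the first equation in (16) would contradict (13). So $y_{\pm1}^2=1$, and

$$\omega_2y_2^2+\omega_{-2}y_{-2}^2=4(\omega_2+\omega_{-2}).$$

By (12), neither of these two squares can reach $9$, so both equal $4$. Thus $y_\delta^4=\delta^4$ for all $\delta$, and the second equation in (16) gives $\sum x_i^4=s_4$. ∎

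*Proof of Theorem 2.* Compute a positive $K\equiv1\pmod4$ above the thresholds of Lemmas 8 and 9, and substitute $W=Kw^2$ in (6).

Suppose that (2) has a solution for some odd $w$. Then $W\equiv1\pmod4$. Give the main terms the values $u+U+x_i$ and all other terms their intended values. By (11), this solves (6).

Conversely, suppose that (6) has a solution. By Lemma 7, $w$ is odd. Hence $W\equiv1\pmod4$ and $W\ge K$, and Lemma 9 gives a solution of (2).

The number of terms and their exponents are determined by $n$ and $L$, and the $n$ main terms have exponents $(2,4)$. ∎
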